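\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof That Optimal Colorings Are $5$-Strong Equilibria
in Unweighted Max $k$-Cut Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \emph{max $k$-cut game} on an unweighted graph, each node picks one of
$k$ colors and earns one unit for every neighbor of another color. Carosi,
Fioravanti, Gual\`a and Monaco proved that, from an optimal coloring, no
coalition of at most five players can deviate so that all its members gain. We
prove this theorem from the definitions, in three short steps and without
enumerating coalitions. A deviating coalition contains a cycle that is
monochromatic before the move and properly colored after it. Each new color on
the cycle calls for one further member, so the coalition has at least $3+3$ or
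$4+2$ members.

One more paragraph gives the known extension to seven players, and the same
count gives the known resilience to coalitions that are cliques. We also show
that seven cannot be replaced by eight when $k\ge4$.
\end{abstract}

\section{Introduction}

The players of the \emph{max $k$-cut game} are the nodes of an undirected
graph. Each of them selects one of $k$ colors and wishes to differ from as many
neighbors as possible, as transmitters do when they choose channels to avoid
interference. A coloring is \emph{optimal} if it maximizes the number of edges
whose endpoints have different colors.

A single player cannot profit from leaving an optimal coloring, since its gain
would enlarge the cut. A group, however, may gain at the expense of the other
players. A coloring is a \emph{$q$-strong equilibrium} ($q$-SE) if no group of
at most $q$ players has a joint move that strictly benefits each of them. It is
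a \emph{strong equilibrium} (SE)~\cite{Aumann} if this holds for all $q$.

Gourv\`es and Monnot~\cite{GM09,GM10} showed that on edge-weighted graphs every
optimal coloring is a $3$-SE, and that for $k\ge3$ it may fail to be a $4$-SE.
Carosi, Fioravanti, Gual\`a and Monaco~\cite{CFGM} proved that on unweighted
graphs every optimal coloring is a $5$-SE. Their proof passes to a minimal
coalition, develops structural properties of such coalitions, and invokes the
two-color theorem of~\cite{GM09}. It then goes through the ways in which the
members can be distributed among the colors before and after the move.
Garuglieri, Madeo, Mocenni, Palma and Rinaldi~\cite{GMMPR} raised five to
seven. They take the coalitions of size at most five, and several other cases,
from~\cite{CFGM}, and they enumerate the remaining distributions.

\smallskip
\noindent{\bf Our results.} All our results concern unweighted graphs. In
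Section~\ref{sec:five} we give a new proof that every optimal coloring is a
$5$-SE, for every $k$. It needs no minimal coalitions, no separate treatment of
two colors and no list of distributions, and it relies on no earlier result.

The later sections are supplements to this proof. Section~\ref{sec:seven}
continues it for one paragraph to obtain the $7$-SE theorem of~\cite{GMMPR}.
There we also state that for every $k\ge4$ some graph has an optimal coloring
that is not an $8$-SE; the example is in the appendix.
Section~\ref{sec:local} derives the other theorem of~\cite{CFGM}, that no
clique can profitably deviate from an optimal coloring.

\smallskip
\noindent{\bf Further related work.} The first two steps of our proof are known
observations, which we prove again in a few lines each. For minimal coalitions,
Step~1 appears in~\cite{CFGM} and in~\cite[Proposition~3]{GMMPR}. The double
count in Step~2 is that of~\cite[Lemma~1]{GMMPR}; see
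also~\cite[Lemma~7 and Theorem~8]{Gogoi}. The idea of extracting a cycle from
such a count is used by Apt, de~Keijzer, Rahn, Sch\"afer and
Simon~\cite[Lemma~1 and Corollary~1]{Apt} for coordination games, where players
want to agree with their neighbors. There the cycle becomes monochromatic, and
its length rules out coalitions of two players. What we add is that in the max
$k$-cut game each color that the cycle receives forces a member \emph{outside}
the cycle. Counting these members replaces the whole case analysis.

It was conjectured in~\cite{CFGM} that on unweighted graphs every optimal
coloring is an SE, and a proof is claimed in~\cite[Theorem~4.1]{PRM}. However,
Gogoi~\cite{Gogoi} refuted the conjecture for every $k\ge3$, with a coalition
of sixteen players. Our eight-player example for $k\ge4$ borrows from that
paper the use of a complete $k$-partite graph to fix the colors outside the
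coalition.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a finite simple unweighted graph and $k$ is a positive
integer. A \emph{coloring} is a map $\sigma:V\to\{1,\dots,k\}$. Its \emph{cut}
is the set of edges whose endpoints have different colors, and the other edges
are \emph{monochromatic}. We write $S(\sigma)$ for the size of the cut, and
call $\sigma$ \emph{optimal} if it maximizes $S$. The \emph{utility}
$\mu_u(\sigma)$ of a node $u$ is the number of cut edges incident to $u$. When
$u$ alone changes color, $S$ and $\mu_u$ change by the same amount. Hence in an
optimal coloring no player can gain by moving alone.

A nonempty set $C\subseteq V$ performs a \emph{strong improvement} from
$\sigma$ to $\sigma'$ if the two colorings agree outside $C$ and
$\mu_u(\sigma')>\mu_u(\sigma)$ for all $u\in C$. We call $C$ the
\emph{coalition} and its nodes \emph{members}. The \emph{old} color of a member
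$u$ is $\sigma(u)$ and its \emph{new} color is $\sigma'(u)$. We always assume
that every member changes color, since those who do not can be dropped from
$C$. An edge \emph{enters} the cut if it is monochromatic in $\sigma$ but not
in $\sigma'$, and \emph{leaves} the cut if it is monochromatic in $\sigma'$ but
not in $\sigma$. A coloring is a \emph{$q$-SE} if it admits no strong
improvement with $|C|\le q$.

\section{Optimal colorings are 5-SE in unweighted graphs}\label{sec:five}

We now prove the main theorem of~\cite{CFGM}.

\begin{theorem}\label{thm:five}
For every unweighted graph and every $k$, each optimal coloring is a $5$-SE.
\end{theorem}

\begin{proof}
Suppose that $C$ performs a strong improvement from an optimal coloring
$\sigma$ to $\sigma'$. We show that $|C|\ge6$.

\smallskip
\noindent\emph{Step 1: the new color of each member $u$ is the old color of
some member.} Otherwise nobody leaves the color $\sigma'(u)$. By moving there
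alone, $u$ would then earn at least $\mu_u(\sigma')>\mu_u(\sigma)$, which is
impossible in an optimal coloring.

\smallskip
\noindent\emph{Step 2: at least $|C|$ edges inside $C$ enter the cut.} Among
the edges with both endpoints in $C$, let $F$ be the set of those that enter
the cut and $L$ the set of those that leave it. The total gain of the members
counts these edges twice, and every other entering or leaving edge once. Each
member gains at least $1$, and $S(\sigma')\le S(\sigma)$, so
\begin{equation}\label{eq:count}
|C|\;\le\;\sum_{u\in C}\bigl(\mu_u(\sigma')-\mu_u(\sigma)\bigr)
\;=\;S(\sigma')-S(\sigma)+|F|-|L|\;\le\;|F|.
\end{equation}

\noindent\emph{Step 3: a cycle.} By~\eqref{eq:count}, the graph $(C,F)$
contains a cycle $Z$. All nodes of $Z$ have the same old color, and none of
them keeps it. By Step~1, each new color on $Z$ is therefore the old color of a
member outside $Z$. Adjacent nodes of $Z$ have different new colors, so there
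are three new colors on $Z$ if it is a triangle, and at least two if it is
longer. Hence $|C|\ge\min\{3+3,\,4+2\}=6$.
\qed
\end{proof}

\section{Coalitions of seven and eight players}\label{sec:seven}

To recover the stronger result of~\cite{GMMPR}, it is enough to look at all the
members that share the old color of the cycle.

\begin{theorem}\label{thm:seven}
For every unweighted graph and every $k$, each optimal coloring is a $7$-SE.
\end{theorem}

\begin{proof}
Continue the previous proof, and suppose that $|C|\le7$. Let $A$ be the set of
members with the same old color as $Z$, let $p=|A|$, and let $s$ be the number
of new colors on $A$. Since $A$ contains $Z$, we have $p\ge3$, $s\ge2$ and
$p+s\ge6$. By Step~1, there is a set $B\subseteq C\setminus A$ of $s$ members
with distinct old colors. So $p+s\le7$, and at most one member lies outside
$A\cup B$. Edges of $F$ join members of equal old color. Hence an edge of $F$
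that is not inside $A$ must join this extra member to the unique node of $B$
with its old color, and there are at most $|C|-p-s$ such edges.
By~\eqref{eq:count}, at least $p+s$ edges of $F$ lie inside $A$.

This is too many. If $s\ge3$, then $p\le4$ and there are at most
$\binom p2\le p+2$ of them. If $s=2$, then $p\le5$ and they form a bipartite
graph, so there are at most $\lfloor p^2/4\rfloor\le p+1$ of them.
\qed
\end{proof}

\begin{remark}
The two proofs use optimality only through two facts: no member can gain by
moving alone, and $S(\sigma')\le S(\sigma)$. The first holds in any coloring if
$|C|\ge2$ and $C$ is \emph{minimal}, meaning that no proper subset of $C$ can
perform a strong improvement. Thus every strong improvement by a minimal
coalition of at most seven players enlarges the cut, the case $|C|=1$ being
immediate. This recovers the potential-function form of the results
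in~\cite{CFGM,GMMPR}.
\end{remark}

With four or more colors the bound seven is best possible. The proof is in the
appendix.

\begin{proposition}\label{prop:eight}
For every $k\ge4$ there is an unweighted graph with an optimal coloring that is
not an $8$-SE.
\end{proposition}

\section{Local strong equilibria}\label{sec:local}

Following~\cite{CFGM}, a coloring is a \emph{$1$-local strong equilibrium}
(LSE) if no clique can perform a strong improvement from it. As in that paper,
we first show that a deviating clique keeps the same number of members in each
color. The count~\eqref{eq:count} then finishes the proof, with no need to pass
to a subcoalition.

\begin{theorem}\label{thm:local}
For every unweighted graph and every $k$, each optimal coloring is an LSE.
\end{theorem}

\begin{proof}
Suppose that a clique $C$ performs a strong improvement from an optimal
coloring $\sigma$ to $\sigma'$. Let $n_j$ and $n'_j$ be the numbers of members
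with old and new color $j$, respectively. A member that moves to $j$ shares
this color with $n'_j-1$ other members. Had it moved alone, it would share the
color with $n_j$ members and with the same nonmembers. It gains in the first
case and not in the second, so $n'_j-1<n_j$. Thus $n'_j\le n_j$ for all $j$,
and equality holds because both sides sum to $|C|$. The number of monochromatic
edges inside $C$ is therefore unchanged, that is, $|F|=|L|$.
Now~\eqref{eq:count} gives $S(\sigma')-S(\sigma)\ge|C|>0$, a contradiction.
\qed
\end{proof}

\section{Conclusions and future work}

On unweighted graphs, the resilience of optimal colorings to five players comes
down to one fact: the length of a cycle plus its chromatic number is at least
six. For $k\ge4$, Theorem~\ref{thm:seven} and Proposition~\ref{prop:eight} show
that seven is the largest $q$ for which optimal colorings are always $q$-SE. We
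have not determined this value for $k=3$. Nor do our results decide whether
every unweighted instance has some strong equilibrium, optimal or not.

\appendix
\section*{Appendix: proof of Proposition~\ref{prop:eight}}

\noindent{\bf The instance.} The coalition $C$ induces a complete $4$-partite
graph with parts $A_1,A_2,A_3$ and $B=\{b_1,b_2,b_3\}$. Here $|A_i|=m_i$ and
$(m_1,m_2,m_3)=(2,2,1)$, so $|C|=8$. The set $A=A_1\cup A_2\cup A_3$ has five
nodes and spans eight edges. The nodes outside $C$ induce a complete
$k$-partite graph with parts $R_1,\dots,R_k$, each of size $11$. For $i=1,2,3$
we add the following edges, and there are no others:
\begin{itemize}
\item each node of $A_i$ is joined to $4-m_i$ nodes of $R_i$;
\item $b_i$ is joined to one node of $R_i$;
\item each node of $A_i\cup\{b_i\}$ is joined to all of $R_j$, for every
$j\notin\{i,4\}$.
\end{itemize}

\noindent{\bf The deviation.} Both $\sigma$ and $\sigma'$ give color $j$ to
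$R_j$. The nodes of $A_i$ move from color $4$ to color $i$, and $b_i$ moves
from color $i$ to color $4$. The number of monochromatic edges at a node of
$A_i$ drops from $5-m_i$ to $4-m_i$, and at $b_i$ it drops from $1$ to $0$. So
$C$ performs a strong improvement from $\sigma$.

\smallskip
\noindent{\bf Optimality.} The coloring $\sigma$ has $8+3=11$ monochromatic
edges. Suppose that a coloring $\tau$ has at most $10$. Each $R_j$ is an
independent set of size $11$, so it contains a node $r_j$ that lies on no
monochromatic edge. The nodes $r_1,\dots,r_k$ form a clique, and after renaming
colors we may assume that $\tau(r_j)=j$. No neighbor of $r_j$ has color $j$.
It follows that each $R_j$ is entirely colored $j$, and that each node of
$A_i\cup\{b_i\}$ is colored $i$ or $4$.

Let $t_i\le m_i$ be the number of nodes of $A_i$ colored $i$, and put
$t=t_1+t_2+t_3$ and $e=t_1t_2+t_1t_3+t_2t_3$. We count the monochromatic edges
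of $\tau$.
\begin{itemize}
\item Inside $A$ they are the edges with both endpoints colored $4$. By
inclusion and exclusion, there are $8-\sum_i t_i(5-m_i)+e$ of them.
\item Between $A$ and $V\setminus C$ there are $\sum_i t_i(4-m_i)$.
\item At $b_i$ there are $1+t_i$ if $\tau(b_i)=i$, and $5-t$ if $\tau(b_i)=4$.
\end{itemize}
The total is at least $11+e+h-t$, where $h=\sum_{i=1}^3\min\{t_i,4-t\}$.
If $t\le2$, then $h=t$. If $t=3$, then $e\ge2$ and $h\ge2$. If $t=4$, then
$e\ge4$ and $h=0$. If $t=5$, then $e=8$ and $h=-3$. In each case $e+h\ge t$, so
$\tau$ has at least $11$ monochromatic edges, a contradiction. Hence $\sigma$
is optimal.
\qed

\end{document}
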